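# The Growth of Covering Numbers as a Gaussian Kernel Is Narrowed

Claude

*Autonomous unpublished manuscript*

***Abstract*—Guo, Bartlett, Shawe-Taylor, and Williamson bounded the log covering numbers of a support vector (SV) machine with a periodized one-dimensional Gaussian kernel of width $\sigma$ by a quantity of order $1/\sigma$. We determine how fast the covering numbers themselves can grow when a Gaussian kernel is narrowed on arbitrary data. Let $h$ be two plus the log covering number on $m$ points of $\mathbb R^d$. After the width is divided by $r\ge1$, the log covering number is at most $66\ln(4m)\,r^{\min\{d,\,C\ln h\}}h$, where $C$ is an absolute constant. The input dimension can therefore be replaced by the logarithm of the capacity. Examples show that the exponent $\ln h$ is optimal up to a constant factor for every $r>1$. For the log-determinant of the kernel operator, the same law holds for every finite measure with no prefactor, and the exponent $d$ is exact.**

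***Index Terms*—Covering numbers, effective dimension, Gaussian kernels, information gain, strong subadditivity, support vector machines.**

## I. Introduction

The width of a Gaussian kernel controls the capacity of an SV machine. Guo *et al.* [1] quantified this through a bound on covering numbers in terms of eigenvalues. For a periodized Gaussian kernel on the line, they obtained log covering numbers of order at most $1/\sigma$ [1, eq. (30)], and they proposed using such calculations for model selection. Their calculation describes how an upper bound responds to $\sigma$. It leaves open whether, on particular data, the true capacity can respond much more sharply.

Later work improved the upper bounds. Kühn [2] found the exact order in the accuracy $\epsilon$. Bounds proportional to $\sigma^{-d}$ appear in [3] and [4], and a corresponding scaling of information gain bounds is used in [5]. The factor $\sigma^{-d}$ can be replaced by the number of balls of radius $\sigma$ needed to cover the domain [4], which leads to its box-counting dimension [6]. Sharp rates for the maximum effective dimension and information gain are given in [7]. These results estimate the capacity from a description of the domain. We compare the actual capacities at two widths, with no assumption on the data.

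Let $k_\sigma(x,y)=\exp(-\|x-y\|^2/\sigma^2)$ on $\mathbb R^d$, let $\Phi$ be a feature map for it, and put
$$\mathcal F_\sigma=\{x\mapsto\langle w,\Phi(x)\rangle:\ \|w\|\le1\}.$$
Any other bound on $\|w\|$ only rescales $\epsilon$. For a set $X$ of $m$ points, define
$$H_\sigma(\epsilon)=\ln\mathcal N(\epsilon,\mathcal F_\sigma,\ell_\infty^X).$$
Here $\mathcal N$ is the least number of balls of radius $\epsilon$, in the maximum norm on $X$ and with arbitrary centers, that cover $\mathcal F_\sigma$. The letters $C,c$ denote positive absolute constants whose values may vary.

***Theorem 1 (Main Result):*** Let $\sigma>0$ and write $h=2+H_\sigma(\epsilon)$.

1) For every $m$-point set $X\subset\mathbb R^d$, every $0<\epsilon\le1$, and every $r\ge1$,
$$H_{\sigma/r}(\epsilon)\le66\ln(4m)\;r^{\min\{d,\ C\ln h\}}\,h \tag{1}$$
and
$$H_{\sigma/r}(Cr\epsilon)\le h^{C\ln(2r)}. \tag{2}$$

2) Fix $r>1$ and $A\ge1$. For all sufficiently large $d$, there are $\epsilon\in(0,1]$ and $X\subset\mathbb R^d$ with $\ln m\le Cd\ln(2r)$ such that
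$$H_{\sigma/r}(A\epsilon)\ge r^{d/5}h\ge r^{c\ln h}\,h. \tag{3}$$

Apart from the factor $\ln m$, the worst effect of narrowing is thus to raise $h$ to the power $1+\Theta(\ln r)$. Since $k_{\sigma/r}=k_\sigma^{r^2}$, a count of tensor dimensions would suggest the power $r^2$. That is what can happen for powers of a general kernel (Section IV). For the Gaussian kernel the power is exponentially smaller.

Solved for $h$, inequality (1) is a lower bound that holds on every sample:
$$2+H_\sigma(\epsilon)\ge\max\left\{r^{-d}U,\ U^{1/(1+C\ln r)}\right\},\qquad U=\frac{H_{\sigma/r}(\epsilon)}{66\ln(4m)}.$$
On the line, no data set gains more from widening than the rate $1/\sigma$ of [1], up to a factor of order $\ln m$. In high dimension the gain can be much larger, and Theorem 1 gives its extent.

Generalization bounds use the supremum of $H_\sigma(\epsilon)$ over all $m$-samples from a domain. The right sides of (1) and (2) increase with $h$, so both inequalities hold for this supremum too.

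Section II collects the tools. Section III states the eigenvalue inequalities behind Theorem 1, and Section IV gives the examples. Section V concludes. The main proof is in Appendix A, and Appendix B shows that the exponent $d$ is exact for the log-determinant.

## II. Definitions and Previous Results

Let $\mu$ be a finite nonzero Borel measure on $\mathbb R^d$, with mass $|\mu|$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $f\mapsto\int k_\sigma(\cdot,y)f(y)\,d\mu(y)$ on $L_2(\mu)$. Define
$$Z_\sigma=\sum_j\frac{\lambda_j}{1+\lambda_j},\qquad \gamma_\sigma=\sum_j\ln(1+\lambda_j).$$
A regularization parameter can be absorbed into $\mu$. Like the number $j^*$ of [1], the *effective dimension* $Z_\sigma$ counts large eigenvalues. The *log-determinant* $\gamma_\sigma$ is twice the information gain. Since $\sum_j\lambda_j=|\mu|$,
$$Z_\sigma\le\gamma_\sigma,\qquad\ln(1+|\mu|)\le\gamma_\sigma\le|\mu|. \tag{4}$$

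In proofs we put $t=2/\sigma^2$ and write $G_t(x,y)=e^{-t\|x-y\|^2/2}$, $Z(t)$, and $\gamma(t)$. After dilating the data, the widths $\sigma$ and $\sigma/r$ correspond to $t=1$ and $t=r^2$. We write $\ln_+u=\max\{\ln u,0\}$.

A feature map for $G_t$ is
$$\Phi_t(x)=e^{-t\|x\|^2/2}\bigoplus_{j\ge0}t^{j/2}e_j(x),\qquad e_j(x)=\frac{x^{\otimes j}}{\sqrt{j!}}. \tag{5}$$
We call $j$ the degree. The squared norms of the components are the probabilities of a Poisson law with mean $t\|x\|^2$. By the exponential Markov inequality,
$$\|\text{part of }\Phi_t(x)\text{ of degree}>J\|^2\le e^{2t\|x\|^2-J}. \tag{6}$$

The nonzero $\lambda_j$ are also the nonzero eigenvalues of $\Sigma=\int\Phi_t(x)\Phi_t(x)^*\,d\mu(x)$. Ky Fan's principle gives, for every finite-dimensional subspace $W$,
$$\sum_{j>\dim W}\lambda_j\le\int\operatorname{dist}(\Phi_t(x),W)^2\,d\mu(x). \tag{7}$$
Consequently
$$\gamma(t)\le(\dim W)\ln(1+|\mu|)+\int\operatorname{dist}(\Phi_t(x),W)^2\,d\mu(x). \tag{8}$$

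We use two published theorems. A *density matrix* $\varrho$ is a positive semidefinite matrix of trace one, and its entropy is $-\operatorname{tr}\varrho\ln\varrho$.

***Theorem 2 (Strong Subadditivity [8]):*** For a density matrix on a tensor product of three finite-dimensional spaces,
$$S_{123}+S_2\le S_{12}+S_{23},$$
where $S_I$ is the entropy after the factors outside $I$ are traced out.

***Theorem 3 (Duality [11]):*** There are absolute constants $\alpha,\beta>0$ such that every origin-symmetric convex body $P$ in a Euclidean space with unit ball $D$ satisfies
$$N(P,D)\le N(D,\alpha P^\circ)^\beta.$$
Here $P^\circ$ is the polar body, and $N(P,D)$ is the least number of translates of $D$ that cover $P$.

The following lemma connects covering numbers to eigenvalues. It combines standard volume estimates with the optimal design condition of [12] and the small ball argument of [13]. Let $\Gamma_\sigma(\epsilon)$ be the maximum of $\gamma_\sigma$ over measures on $X$ of mass $\epsilon^{-2}$.

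***Lemma 4:*** For $0<\epsilon\le1$, the numbers $\Gamma=\Gamma_\sigma(\epsilon)$ and $H=H_\sigma(\epsilon)$ satisfy
$$\Gamma\le11(1+H),\qquad H\le6\ln(4m)\,\Gamma .$$

*Proof:* Let $\mu$ attain the maximum, and put $n=\lfloor H\rfloor+1$. Choose points $x_1,x_2,\ldots$ successively, each maximizing the distance $\rho_i$ from $\Phi(x_i)$ to the span of the earlier features. The $\rho_i$ are nonincreasing.

Evaluation at $x_1,\ldots,x_n$ maps $\mathcal F_\sigma$ onto an ellipsoid whose volume is $\rho_1\cdots\rho_n$ times that of the unit ball. This is at least $(2\rho_n/\sqrt n)^n$. The ellipsoid is covered by $e^H$ cubes of side $2\epsilon$, so $\rho_n\le e\epsilon\sqrt n$. By (7), $\sum_{j\ge n}\lambda_j\le e^2n$.

In $L_2(\epsilon^2\mu)$, the class is an ellipsoid with semiaxes $\epsilon\sqrt{\lambda_j}$, covered by $e^H$ balls of radius $\epsilon$. Comparing volumes along the axes with $\lambda_j>1$ gives $\sum_j\ln_+\lambda_j\le2H$. Hence
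$$\Gamma\le2H+(n-1)\ln2+e^2n\le11(1+H).$$

For the second inequality, work in the span of the features and put
$$\ell(x)=\langle\Phi(x),(I+\Sigma)^{-1}\Phi(x)\rangle. \tag{9}$$
Differentiating $\gamma_\sigma$ from $\mu$ toward the point mass of size $\epsilon^{-2}$ at $x$ gives $\epsilon^{-2}\ell(x)\le\int\ell\,d\mu=Z_\sigma\le\Gamma$.

Let $\delta=\epsilon\sqrt{2\Gamma\ln(4m)}$ and $Q=\{w:\max_{x\in X}|\langle w,\Phi(x)\rangle|\le\delta\}$. By a union bound, the centered Gaussian law with covariance $(I+\Sigma)^{-1}$ gives $Q$ probability at least $1/2$. Comparing densities, the standard Gaussian measure of $Q$ is at least $e^{-\Gamma/2}/2$.

Take a maximal family of vectors $w_i$ in the unit ball whose functions are more than $\epsilon$ apart. These functions form an $\epsilon$-cover. With $s=2\delta/\epsilon$, the sets $sw_i+Q$ are disjoint. Since $Q$ is symmetric, each has at least $e^{-s^2/2}$ times the standard Gaussian measure of $Q$. Thus $H\le4\Gamma\ln(4m)+\Gamma/2+\ln2$. Finally, $\Gamma\ge\ln2$ by (4). □

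## III. The Growth of the Log-Determinant

Our central result is the following inequality.

***Theorem 5:*** For every finite nonzero Borel measure on $\mathbb R^d$, every $\sigma>0$, and every $r\ge1$,
$$\gamma_\sigma\le\gamma_{\sigma/r}\le r^{\min\{d,\ C\ln(2+\gamma_\sigma)\}}\,\gamma_\sigma. \tag{10}$$

The left inequality is classical, being a consequence of Oppenheim's determinant inequality. The right one has an infinitesimal version with explicit constants.

***Theorem 6:*** For every finitely supported nonzero measure on $\mathbb R^d$,
$$0\le-\sigma\frac{\partial}{\partial\sigma}\ln Z_\sigma\le\min\{d,\ 36+12\ln_+Z_\sigma\}. \tag{11}$$
The same holds with $\gamma_\sigma$ in place of $Z_\sigma$ throughout.

### Proof Outline

Appendix A establishes both theorems in four steps.

1) We write $Z'(t)$ as a sum over pairs of eigenvalues. Bessel's inequality gives the bound $d$.
2) Strong subadditivity gives a family of inequalities for such sums in which $d$ does not appear.
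3) One member of this family gives the rest of (11), and (10) for $r\le2$.
4) For large $r$, integrating the dimension-free part of (11) is too weak. We split the data into $r^{C\ln(2+\gamma_\sigma)}$ small pieces and approximate the features on each.

*Proof of Theorem 1, Part 1):* By Lemma 4, every measure on $X$ of mass $\epsilon^{-2}$ has $\gamma_\sigma\le11h$. Apply (10), maximize over these measures, and use the second inequality of Lemma 4. This gives (1).

For (2), let $P$ be the convex hull of $\pm\Phi_1(X)$, viewed in its span. Moving the centers of a cover into $\mathcal F_\sigma$ shows that $N(D,2\epsilon P^\circ)\le e^h$. By Theorem 3, there is $X_0\subset X$ with $|X_0|\le e^{\beta h}$ such that $\Phi_1(X_0)$ is a $(4\epsilon/\alpha)$-cover of $\Phi_1(X)$.

Squared feature distances equal $2-2G_t$, and $1-u^{r^2}\le r^2(1-u)$ on $[0,1]$. Narrowing therefore multiplies feature distances by at most $r$. An $\epsilon$-cover of $\mathcal F_{\sigma/r}$ on $X_0$, extended by nearest neighbors, is then an $(\epsilon+4r\epsilon/\alpha)$-cover on $X$. By (1), the logarithm of its size can be taken at most $66(\beta h+2)h^{1+C\ln r}$. This proves (2). □

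## IV. Example

We use a grid that the narrow kernel resolves completely, but on which the wide kernel is close to a polynomial kernel of low degree.

***Lemma 7:*** For every $d\ge1$, $\sigma>0$, and $r>1$, there are $X\subset\mathbb R^d$ and $0<\epsilon\le2^{-d/2}$ with
$$\ln|X|\le Cd\ln(2r),\qquad\Gamma_\sigma(\epsilon)\le C^d\ln(2r),\qquad\Gamma_{\sigma/r}(\epsilon)\ge r^{d/4}\,\Gamma_\sigma(\epsilon).$$

*Proof:* Let $R_0$ be a large absolute constant. For $R\ge R_0$, put
$$q=\lfloor\sqrt R\rfloor,\qquad X=\tfrac3R\{0,\ldots,q-1\}^d,\qquad\epsilon^{-2}=(2q)^d.$$
Write $\Gamma(t)$ for the corresponding maximum at parameter $t$.

At $t=R^2$, the one-dimensional Gram matrix has off-diagonal row sums at most $2\sum_{i\ge1}e^{-9i^2/2}<1/2$. The Gram matrix of $X$ is its $d$th tensor power, so its eigenvalues are at least $2^{-d}$. Giving each point mass $2^d$ yields
$$\Gamma(R^2)\ge q^d\ln2 .$$

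At $t=1$, the components of (5) of degree at most $d$ lie in a space of dimension $\binom{2d}d\le4^d$. Since $\|x\|^2\le9d/R$, the remaining components have total squared norm at most
$$\|x\|^{2d}/d!\le(9e/R)^d\le\epsilon^2.$$
By (8),
$$\Gamma(1)\le4^d\ln(1+(2q)^d)+1\le8^d\ln R .$$
For $R_0$ large enough, it follows that
$$\frac{\Gamma(R^2)}{\Gamma(1)}\ge\left(\frac{q\ln2}{8\ln R}\right)^d\ge R^{d/4}.$$

If $r\ge R_0$, take $R=r$. Otherwise choose an integer $p$ with $R=r^p\in[R_0,R_0^2)$. Some $0\le i<p$ satisfies $\Gamma(r^{2i+2})\ge r^{d/4}\Gamma(r^{2i})$. Dilate $X$ by $r^i$. In this case (4) gives $\Gamma\le\epsilon^{-2}\le(2R_0)^d$ at every width. □

*Proof of Theorem 1, Part 2):* Take $X$ and $\epsilon$ from Lemma 7, with $d$ so large that $A\epsilon\le1$. Concavity of the logarithm gives $\Gamma_{\sigma/r}(A\epsilon)\ge A^{-2}\Gamma_{\sigma/r}(\epsilon)$. Lemma 4 gives $h\le9\ln(4m)\Gamma_\sigma(\epsilon)$, and then
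$$1+H_{\sigma/r}(A\epsilon)\ge\frac{r^{d/4}\,h}{99A^2\ln(4m)}.$$
For fixed $r$ and $A$, the denominator is $O(d)$. This proves the first inequality of (3) for large $d$. The second holds because $\ln h\le Cd$ for large $d$. □

The example also shows that the exponent in (10) has the right order jointly in the dimension and the capacity.

***Corollary 8:*** Let $d\ge1$, $\sigma>0$, $h\ge C$, and $1<r\le e^{\sqrt h}$. Some nonzero measure on $\mathbb R^d$ satisfies
$$\gamma_\sigma\le h,\qquad\gamma_{\sigma/r}\ge r^{c\min\{d,\ \ln h\}}\gamma_\sigma .$$

*Proof:* Apply Lemma 7 in dimension $\min\{d,\lfloor c\ln h\rfloor\}$, with $c$ small enough that $\Gamma_\sigma(\epsilon)\le h^{1/4}\ln(2r)\le h$. Take a measure attaining $\Gamma_{\sigma/r}(\epsilon)$. □

Some upper limit on $r$ is needed here, since (4) gives $\gamma_{\sigma/r}\le e^{\gamma_\sigma}$. Two simpler examples explain the remaining features of Theorem 1.

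**The dependence on $m$ and $\epsilon$.** On $m$ equidistant points, $k_\sigma(x,y)=\theta+(1-\theta)\mathbf 1\{x=y\}$. Choose the distance so that $1-\theta=\epsilon^2/4$. Every function in $\mathcal F_\sigma$ is within $\epsilon/2$ of a constant in $[-1,1]$, so $H_\sigma(\epsilon)\le\ln\lceil2/\epsilon\rceil$ for all $m$.

On the other hand, $\mathcal F_{\sigma/r}$ contains $(1-\theta^{r^2})^{1/2}$ times the indicator of each point. For small $\epsilon$, this gives $H_{\sigma/r}(r\epsilon/5)\ge\ln m$. Thus (1) needs a factor of order $\ln m$ when $r\ge5$, and (2) needs a rescaling of $\epsilon$ of order $r$.

**Powers of other kernels.** Let $k(x,y)=\langle x,y\rangle/d$ on $\{-1,1\}^d$. Fix an integer $p\ge1$ and use the uniform measure of mass $d^p$. The log-determinant of $k$ is $\gamma=d\ln(1+d^{p-1})$. The kernel $k^p$ has $\binom dp$ eigenvalues equal to $p!$, so its log-determinant is at least $\gamma^{p-o(1)}$ as $d\to\infty$. For the Gaussian kernel, (10) replaces this exponent $p$ by $1+C\ln p$ whenever $\gamma\ge2$.

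## V. Conclusion

On arbitrary data, the capacity of a Gaussian kernel grows with the inverse width no faster than it could in dimension $\min\{d,C\ln h\}$. This exponent has the right order. In particular, a relative change of width of order $1/\ln(2+\gamma_\sigma)$ changes the log-determinant by at most a constant factor, in every input dimension.

The dimension-free bounds on finite samples also hold for $e^{-\psi/\sigma^2}$ whenever $\psi$ is symmetric, conditionally negative definite, and zero on the diagonal. Such a $\psi$ is a squared Euclidean distance on every finite set [14]. The Laplace kernel is an example. We have not determined the best constant $C$ in (10).

## Appendix A
## Proof of Theorems 5 and 6

Until the last paragraph, $\mu$ has positive masses $\mu_x$ on $m$ distinct points. The matrix $K_t=(\sqrt{\mu_x\mu_y}\,G_t(x,y))$ is positive definite, with eigenvalues $\lambda_1\ge\cdots\ge\lambda_m$. At a fixed $t$, let $v_j$ be corresponding orthonormal eigenvectors, and put $f_j=\lambda_j/(1+\lambda_j)$. Note that $-\sigma\,\partial/\partial\sigma=2t\,\partial/\partial t$.

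### Step One

Let $D_i$ be the diagonal matrix of the $i$th coordinates of the points, let $\Delta=(\|x-y\|^2)$, and put
$$a_{jl}=\sum_{i=1}^d(v_j^TD_iv_l)^2 .$$
These numbers are nonnegative and symmetric in $j,l$. Writing $\circ$ for the entrywise product, we have $B\circ\Delta=\sum_i(D_i^2B-2D_iBD_i+BD_i^2)$. For $B=\sum_jb_jv_jv_j^T$, this gives
$$\tfrac12v_j^T(B\circ\Delta)v_j=\sum_la_{jl}(b_j-b_l). \tag{12}$$
Now $K_t'=-\frac12K_t\circ\Delta$ and $Z'=\operatorname{tr}[(I+K_t)^{-2}K_t']$. Using (12) and $(1+\lambda_j)^{-1}=1-f_j$, we obtain
$$Z'=\sum_{j<l}a_{jl}(\lambda_j-\lambda_l)(f_j-f_l)(2-f_j-f_l)\ge0. \tag{13}$$

***Lemma 9:*** $2tZ'\le dZ$.

*Proof:* Define
$$\xi_j=\sum_xv_j(x)\sqrt{\mu_x}\,\Phi_t(x),\qquad\zeta_{ji}=\sum_xv_j(x)\sqrt{\mu_x}\,\partial_i\Phi_t(x).$$
The $\xi_j$ are orthogonal, with $\|\xi_j\|^2=\lambda_j$. The kernel satisfies
$$\partial_{y_i}G_t=t(x_i-y_i)G_t,\qquad\partial_{x_i}\partial_{y_i}G_t=(t-t^2(x_i-y_i)^2)G_t .$$
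Together with (12), these give
$$\langle\xi_l,\zeta_{ji}\rangle=t(\lambda_j-\lambda_l)v_l^TD_iv_j,\qquad\sum_i\|\zeta_{ji}\|^2=dt\lambda_j-2t^2\sum_la_{jl}(\lambda_j-\lambda_l).$$
Sum Bessel's inequality $\sum_l\langle\xi_l,\zeta_{ji}\rangle^2/\lambda_l\le\|\zeta_{ji}\|^2$ over $i$ and divide by $t\lambda_j$. The result is
$$t\sum_la_{jl}(\lambda_j-\lambda_l)\left(\frac1{\lambda_j}+\frac1{\lambda_l}\right)\le d .$$
Multiply by $f_j^2$ and sum over $j$:
$$t\sum_{j<l}a_{jl}(\lambda_j-\lambda_l)(f_j-f_l)(f_j+f_l)\left(\frac1{\lambda_j}+\frac1{\lambda_l}\right)\le d\sum_jf_j^2\le dZ .$$
The sequences $f_j$ and $1/\lambda_j$ are oppositely ordered, so
$$(f_j+f_l)\left(\frac1{\lambda_j}+\frac1{\lambda_l}\right)\ge2\left(\frac{f_j}{\lambda_j}+\frac{f_l}{\lambda_l}\right)=2(2-f_j-f_l).$$
Comparison with (13) finishes the proof. □

### Step Two

In quantum optics, the vectors (5) are coherent states and decreasing $t$ is photon loss. Concavity of entropy under loss is known [10]. The consequence we use is also a case of the entropy power inequality of König and Smith [9]. We derive the needed form from Theorem 2.

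***Lemma 10:*** For all positive $\tau_1,\ldots,\tau_m$ with sum $T$,
$$t\sum_{j<l}a_{jl}\left(\tau_l\frac{\lambda_j}{\lambda_l}-\tau_j\frac{\lambda_l}{\lambda_j}\right)\ln\frac{\tau_j}{\tau_l}\le\sum_j\tau_j\ln\frac T{\tau_j}. \tag{14}$$

*Proof:* By homogeneity, assume $T=1$. Put $B=\sum_j(\tau_j/\lambda_j)v_jv_j^T$. For $0<u\le t$, define an operator on the span of the $m$ vectors $\Phi_u(x)$ by
$$\varrho_u=\sum_{x,y}B_{xy}G_{t-u}(x,y)\sqrt{\mu_x\mu_y}\;\Phi_u(x)\Phi_u(y)^* .$$
It is positive definite by the Schur product theorem. Its eigenvalues are those of
$$M_u=(B\circ G_{t-u})K_u .$$
Since $\operatorname{tr}M_u=\operatorname{tr}BK_t=1$, it is a density matrix. Let $S(u)$ be its entropy.

For $u+v\le t$, the map $\Phi_{u+v}(x)\mapsto\Phi_u(x)\otimes\Phi_v(x)$ preserves inner products. Under this isometry, the partial traces of $\varrho_{u+v}$ are $\varrho_u$ and $\varrho_v$. For $0<v<u$, split in the same way into three factors with parameters $v$, $u-v$, $v$. Theorem 2 gives
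$$S(u+v)+S(u-v)\le2S(u).$$
Thus the continuous function $S$ is concave. It is also nonnegative, so its left derivative at $t$ satisfies $tS'(t)\le S(t)$.

It remains to evaluate both sides. We have $M_t=\sum_j\tau_jv_jv_j^T$, so $S(t)$ is the right side of (14). The derivative of $M_u$ at $u=t$ is
$$M'=\tfrac12(B\circ\Delta)K_t-\tfrac12B(K_t\circ\Delta).$$
By (12),
$$v_j^TM'v_j=\sum_la_{jl}\left(\tau_j\frac{\lambda_l}{\lambda_j}-\tau_l\frac{\lambda_j}{\lambda_l}\right).$$
The function $z\ln z$ is analytic near the spectrum of $M_t$, and $\operatorname{tr}M'=0$. Hence $S'(t)=-\sum_j(v_j^TM'v_j)\ln\tau_j$. Pairing $(j,l)$ with $(l,j)$ shows that $tS'(t)$ is the left side of (14). □

### Step Three

The choice $\tau_j=f_j$ in (14) would give too much entropy to a long tail of small eigenvalues. We damp that tail by setting
$$L=2+\ln_+Z,\qquad u_j=L+\ln(1/f_j),\qquad\tau_j=f_j/u_j .$$
Then $T\le Z/L$, and
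$$\ln(T/\tau_j)\le\ln Z+\ln(1/f_j)+\ln(u_j/L)\le\tfrac32u_j .$$
The right side of (14) is therefore at most $3Z/2$.

Fix $j<l$, and put $q=\lambda_l/\lambda_j$ and $y=\ln(f_j/f_l)$. Then $0\le y\le\ln(1/q)$ and $u_l=u_j+y$. Since $u_j\ge2$,
$$e^y\le\frac{\tau_j}{\tau_l}=e^y\left(1+\frac y{u_j}\right)\le e^{3y/2}\le q^{-3/2}.$$
The coefficient of $a_{jl}$ in the sum in (14) thus satisfies
$$\frac{\tau_l}q\left(1-q^2\frac{\tau_j}{\tau_l}\right)\ln\frac{\tau_j}{\tau_l}\ge\frac{\tau_l}q(1-\sqrt q)\,y\ge\frac{f_l(1-q)\,y}{2q\,u_l}. \tag{15}$$
For the coefficient in (13), we have
$$(\lambda_j-\lambda_l)(2-f_j-f_l)\le2(\lambda_j-\lambda_l)(1-f_l)=\frac{2f_l(1-q)}q$$
and
$$(f_j-f_l)u_l=f_j(1-e^{-y})(u_j+y)\le f_j(u_j+1)y\le(L+1)y .$$
The last inequality uses $f\ln(1/f)\le1-f$. The coefficient in (13) is therefore at most $4(L+1)$ times the right side of (15). Summing over pairs gives
$$tZ'\le6(3+\ln_+Z)Z .$$
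With (13) and Lemma 9, this proves (11).

To pass to $\gamma$, we integrate effective dimensions, as is also done in [7]. Let $Z_{[s]}$ be the effective dimension for the measure $s\mu$. Then $\gamma=\int_0^1Z_{[s]}\,ds/s$, and $Z_{[s]}\le\gamma$ for $s\le1$. Integrating the inequalities for $Z_{[s]}$ gives
$$0\le2t\gamma'\le\gamma\min\{d,\ 36+12\ln_+\gamma\}.$$
This completes Theorem 6 and shows that $\gamma(1)\le\gamma(r^2)\le r^d\gamma(1)$.

The function $\phi=3+\ln_+\gamma$ satisfies $t\phi'\le6\phi$ almost everywhere. Hence $\phi(t)\le4^6\phi(1)$ on $[1,4]$, and
$$\ln\frac{\gamma(r^2)}{\gamma(1)}\le12\cdot4^6\phi(1)\ln r\qquad(1\le r\le2).$$
This proves (10) for $r\le2$.

### Step Four

***Lemma 11:*** Let $n\ge3$ be an integer, $r\ge2$, $\delta\ge e^{-n}$, and $Y\subset\mathbb R^d$ finite. Suppose that $\Phi_1(Y)$ lies within distance $\delta$ of a subspace $V$ of dimension at most $n$. Then $\Phi_{r^2}(Y)$ lies within distance $M\delta$ of a subspace of dimension at most $M$, where $M=r^{C\ln n}$.

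*Proof:* An approximating subspace can be projected onto the span of the features. The hypothesis and conclusion therefore depend only on Gram matrices, and are unchanged by translation. We use this to center subsets of $Y$ at the origin, keeping the name $V$ for the corresponding subspace.

Put $\kappa=\ln(4n)$, so that $\kappa\le n$. If $\delta\ge r^{-55\kappa}$, the zero subspace suffices. Assume $\delta<r^{-55\kappa}$. Let $p$ be the least integer with $2^p\ge r^2$, so that $2^p\le r^3$. Put $\rho_i=2^{-i}\sqrt{2\kappa}$.

*Part a): Splitting $Y$.* We claim that $Y$ has no $n+1$ points more than $\rho_0$ apart. We also claim that, for $1\le i\le p$, no ball of radius $\rho_{i-1}$ contains $n+1$ points of $Y$ more than $\rho_i$ apart.

Suppose such points exist, and put $t=4^i\le r^6$. Their Gram matrix for $G_t$ has off-diagonal entries below $e^{-\kappa}=1/(4n)$. Its eigenvalues are therefore at least $3/4$.

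If $i\ge1$, center the ball at the origin, so that $t\|x\|^2\le8\kappa$. By (6), discarding the degrees above $18\kappa$ subtracts a positive semidefinite matrix of trace at most $(n+1)e^{-2\kappa}\le1/4$. The remaining Gram matrix has eigenvalues at least $1/2$.

For any coefficients $b_x$, the degree $j$ component of $\sum_xb_x\Phi_1(x)$ is $t^{-j/2}$ times that of $\sum_xb_xe^{(t-1)\|x\|^2/2}\Phi_t(x)$. Consequently
$$\Big\|\sum_xb_x\Phi_1(x)\Big\|^2\ge\tfrac12t^{-18\kappa}\|b\|^2\ge\tfrac12r^{-108\kappa}\|b\|^2 .$$
For $i=0$, this follows directly from the Gram matrix bound.

Since $\dim V\le n$, some unit vector $b$ makes this sum orthogonal to $V$. Its squared norm is then at most $(n+1)\delta^2$. This is a contradiction, because $2(n+1)\le e^\kappa\le r^{2\kappa}$ and $\delta^2<r^{-110\kappa}$.

Both claims follow. Taking maximal separated sets successively, we split $Y$ into at most $n^{p+1}$ pieces. Each lies in a ball of radius $\rho_p\le\sqrt{2\kappa}/r^2$.

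*Part b): Approximating one piece.* Center its ball at the origin. Let $V_j$ be the projection of $V$ onto degree $j$. Then $\dim V_j\le n$ and
$$\operatorname{dist}(e_j(x),V_j)\le\delta e^{\|x\|^2/2}.$$
Put $i=\lfloor j/2\rfloor$, $i'=\lceil j/2\rceil$, and $W_j=V_i\otimes V_{i'}$. Since $e_j(x)=\binom ji^{-1/2}e_i(x)\otimes e_{i'}(x)$,
$$\operatorname{dist}(e_j(x),W_j)\le\delta e^{\|x\|^2/2}\big(\|e_i(x)\|+\|e_{i'}(x)\|\big).$$

Multiply by $r^je^{-r^2\|x\|^2/2}$ and sum over $j$. Each index occurs at most four times as $i$ or $i'$, and $j\le2i+1\le2i'+1$. The total error is therefore at most
$$4r\delta\sum_{i\ge0}\frac{(r^2\rho_p)^i}{\sqrt{i!}}\le6re^{2\kappa}\delta=96rn^2\delta .$$
Here we used $\sum_iz^i/\sqrt{i!}\le\sqrt2\,e^{z^2}$, which follows from the Cauchy–Schwarz inequality with weights $2^{-i}$.

By (6), the part of $\Phi_{r^2}(x)$ of degree above $3n$ has squared norm at most $e^{\kappa-3n}\le\delta^2$. Thus $\bigoplus_{j\le3n}W_j$ approximates the features of the piece within $(1+96rn^2)\delta$.

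The sum of these spaces over all pieces has dimension at most $(3n+1)n^{p+3}$. Since $p\le3\log_2r$, the lemma follows. □

### Conclusion

Let $r\ge2$ and $\gamma=\gamma(1)$, and define $\ell$ by (9) at $t=1$. By (4),
$$e^{-\gamma}\le\frac1{1+|\mu|}\le\ell(x)\le1,\qquad\int\ell\,d\mu=Z(1)\le\gamma .$$
Let $V$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue above one. Then $\dim V\le2\gamma$ and $\operatorname{dist}(\Phi_1(x),V)^2\le2\ell(x)$.

Put $n=\lceil2\gamma\rceil+3$. Divide the support of $\mu$ into the at most $n$ sets
$$Y_i=\{x:\ e^{-i-1}<\ell(x)\le e^{-i}\},\qquad i=0,\ldots,\lfloor\gamma\rfloor .$$
Apply Lemma 11 to each $Y_i$ with $\delta^2=2e^{-i}$, and add the resulting subspaces. This gives a subspace $W$ with $\dim W\le nM$ such that, on the support of $\mu$,
$$\operatorname{dist}(\Phi_{r^2}(x),W)^2\le6M^2\ell(x).$$
By (8) and (4),
$$\gamma(r^2)\le(nM+6M^2)\gamma\le r^{C\ln(2+\gamma)}\gamma .$$
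This proves (10) for finitely supported measures.

For a general finite measure, take its images under finite-valued maps that converge pointwise to the identity. The map $x\mapsto\Phi_t(x)\Phi_t(x)^*$ is bounded and continuous in trace norm, so the operators $\Sigma$ converge in trace norm at both widths. The function $\ln\det(I+\Sigma)$ is continuous in that norm. Inequality (10) therefore passes to the limit. □

## Appendix B
## Proof That the Exponent $d$ in (10) Cannot Be Improved

***Lemma 12:*** For every $d$, $\sigma$, and $r\ge1$, the supremum of $\gamma_{\sigma/r}/\gamma_\sigma$ over finite nonzero measures on $\mathbb R^d$ equals $r^d$.

*Proof:* We use the classical moment argument for Szegő's limit theorem. Let $\mu$ be $\theta$ times Lebesgue measure on $[0,s]^d$. The Fourier transform of the kernel is
$$\widehat G_t(\omega)=(2\pi/t)^{d/2}e^{-\|\omega\|^2/(2t)},$$
so all eigenvalues lie in $[0,\theta\widehat G_t(0)]$. Write $\sum_j\lambda_j^p$ as an integral over $p$ points of the cube. Dominated convergence gives, for each integer $p\ge1$,
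$$\lim_{s\to\infty}s^{-d}\sum_j\lambda_j^p=(2\pi)^{-d}\int\big(\theta\widehat G_t(\omega)\big)^p\,d\omega .$$
Approximating $\ln(1+u)/u$ uniformly by polynomials yields
$$\lim_{s\to\infty}s^{-d}\gamma(t)=(2\pi)^{-d}\,t^{d/2}F\big(\theta(2\pi/t)^{d/2}\big),\qquad F(z)=\int\ln\big(1+ze^{-\|\omega\|^2/2}\big)\,d\omega .$$
The substitution $\omega=\sqrt{2\ln z}\,u$ shows that
$$\lim_{z\to\infty}\frac{F(z)}{(\ln z)^{1+d/2}}=2^{d/2}\int_{\|u\|\le1}(1-\|u\|^2)\,du>0 .$$
Let $s\to\infty$ and then $\theta\to\infty$. The ratio $\gamma(r^2)/\gamma(1)$ tends to $r^d$. Theorem 5 shows that it never exceeds $r^d$. □
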